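# Global convergence of averaged natural gradient blind deconvolution with an adaptive nonlinearity, for light-tailed non-Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the information-theoretic approach to source separation on noiseless, square, invertible convolutive mixtures with any number of channels. The sources are independent i.i.d. sequences whose moment generating functions are entire and have a zero. This includes every non-Gaussian law with $\mathbb E\exp|s|^{1+\delta}<\infty$ for some $\delta>0$, whatever its kurtosis. We construct a nonlinearity that each channel computes from one complex zero of the moment generating function of its own output. For small, distinct channel gains, the corresponding cost function has no spurious local minimum. We then prove a global convergence theorem for the natural gradient iteration with exact expectations, two-sided infinite filters, a small learning rate and a decreasing activation threshold. From any invertible initial filter, after an arbitrarily small random perturbation, the outputs converge with probability one to the sources, up to order, scale and delay. The convergence is exponentially fast in mean square.

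*Keywords:* Independent component analysis; Blind deconvolution; Nonlinearity; Natural gradient; Global convergence

## 1. Introduction

Signals usually reach a sensor along several paths, so the mixtures met in blind source separation are often convolutive. We consider the noiseless problem with $n$ sources and $n$ sensors.

A *filter* $F$ is a two-sided sequence of real $n\times n$ matrices $F[\tau]$, absolutely summable unless stated otherwise. Its scalar entries are called *taps*. We identify it with its transfer function $F(\omega)=\sum_\tau F[\tau]e^{-\mathrm i\tau\omega}$. It is *invertible* if $\det F(\omega)\ne0$ for all $\omega$; its inverse is then a filter, by Wiener's lemma.

The sources $s$ pass through an unknown invertible filter $A$, giving the observations $x=A*s$. A de-mixing filter $W$ produces the outputs $y=W*x=V*s$, where $V=WA$. We call $V$ *separating* if each row has exactly one non-zero tap and these taps lie in different columns. Instantaneous mixing is the case of constant $A$.

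The information-theoretic approach [3] minimizes a log-determinant term plus a sum of functionals of the individual outputs. Its natural gradient algorithm for convolutive mixtures [2], averaged over the data, is

$$
W_{t+1}=(I+\varepsilon M_t)W_t,\qquad M_t[\tau]=\delta_{\tau0}I+\mathbb E\big[h(y[0])\,y[-\tau]^{\mathrm T}\big]. \tag{1}
$$

Here $y=W_t*x$, the learning rate is $\varepsilon$, and $h$ applies a scalar nonlinearity $h_i$ to the $i$th output.

Cheung and Xu [6] asked how the nonlinearity determines where such an algorithm ends from an arbitrary start. For two instantaneous channels with cubic nonlinearity they found all equilibrium points. The minima separate the sources when the product of the standardized fourth moments is below 9. When it is above 9, the minima are the mixtures that they call group B. Nonlinearities learned from the outputs were proposed to remove such dependence on the sources [18]. However, spurious optima can occur with matched kurtosis signs [8], and even for the exact entropy contrast [16]. A recent account of the local theory is [7].

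In this paper we give an adaptive nonlinearity for which (1) converges globally on convolutive mixtures of any number of light-tailed non-Gaussian sources (Theorem 12). The theorem requires small distinct gains, a small learning rate, a threshold rule and a randomly perturbed start. It concerns exact expectations and untruncated filters.

The closest earlier results are of two kinds. Criteria without spurious optima are known for a single output [4,13], and they extend to several sources by successive extraction [15] or hierarchical penalties [14]. They need a condition on the kurtosis or on the shape of the density. For simultaneous separation, the range criterion has no spurious optimum on instantaneous mixtures of bounded sources [12].

The present result differs in two respects. First, it needs no condition on any cumulant and no boundedness. Second, it proves convergence of the iterates, which for filters does not follow from a classification of equilibrium points. A row can spread over more and more taps at bounded cost. Also, small steps preserve the winding number of $\det V$, which may differ from that of the limit. We know of no earlier global convergence theorem for (1) on multichannel convolutive mixtures.

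Several ingredients are borrowed. Reading the factors of a law from the zeros of its transform is classical [10]. Characteristic functions have also been used in ICA, away from their zeros [9]. Distinct gains are a standard way to break symmetry in principal component flows [5,17]. The Appendix adapts the usual arguments for finite length [1] and avoidance of saddle points [11].

Section 2 defines the nonlinearity and gives the properties of the cost function. Section 3 determines the local minima and proves global convergence. Section 4 gives examples, and Section 5 concludes.

## 2. Properties of the cost function and algorithm

As in [6], we work with $V$ in place of $W$. We write $|Z|$ for the Frobenius norm of a matrix, $Z^*$ for its conjugate transpose, and $Z^{-*}=(Z^*)^{-1}$. The symbol $\int$ denotes the mean over $\omega\in[-\pi,\pi]$. For filters,

$$
\|F\|^2=\sum_\tau|F[\tau]|^2=\int|F(\omega)|^2,
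$$

with inner product $\langle\cdot,\cdot\rangle$. The letters $C,c$ denote positive constants that do not depend on $t$ or $\omega$.

The following is assumed throughout.

**Assumption S.** The variables $s_j[\tau]$ are independent, with mean 0, variance 1 and a law depending only on $j$. Each function $m_j(z)=\mathbb Ee^{zs_j[0]}$ is entire and has a zero.

Let $\rho_j>0$ be the least modulus of a zero of $m_j$.

If $\mathbb E\exp|s|^{1+\delta}<\infty$, the moment generating function is entire of finite order. If it has no zero, it is the exponential of a polynomial by Hadamard's theorem, and $s$ is Gaussian by Marcinkiewicz's theorem [10]. Hence all non-Gaussian laws with such tails are admitted. The Laplace and Poisson laws are not.

### 2.1. The nonlinearity

Let $y=\sum_{j,\tau}v_j[\tau]s_j[-\tau]$ be a non-zero output sample. Let $z_0$ be a zero of $\mathbb Ee^{zy}$ of least modulus, and let $k$ be its multiplicity. Define

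$$
N=\frac1{|z_0|},\qquad \chi(u)=\operatorname{Re}\frac{u^{k-1}e^{z_0u}}{\mathbb E[y^ke^{z_0y}]}. \tag{2}
$$

Both are computed from the law of $y$ alone.

**Lemma 1 (Selection of one tap).** *The zero $z_0$ exists, and*

$$
N=\max_{j,\tau}\ |v_j[\tau]|/\rho_j. \tag{3}
$$

*If the maximum is attained at a single position $(j,\tau)$, then $\mathbb E[\chi(y)s_j[-\tau]]=1/v_j[\tau]$, and $\mathbb E[\chi(y)s']=0$ for every other source sample $s'$.*

**Proof.** Since $m_j(z)=1+O(z^2)$, the product $\prod_{j,\tau}m_j(zv_j[\tau])$ converges locally uniformly and vanishes only where a factor does. The partial sums of $y$ therefore have bounded exponential moments of every order, and the product equals $\mathbb Ee^{zy}$. This gives (3).

Now write $y=as+\xi$, where $as$ is the unique maximizing term. Then $\mathbb Ee^{z_0\xi}\neq0$, so $m_j(az)$ vanishes to order $k$ at $z_0$. For any other source sample $s'$,

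$$
\mathbb E[s'e^{zy}]=m_j(az)\,\mathbb E[s'e^{z\xi}].
$$

Differentiating $k-1$ times at $z_0$ gives $\mathbb E[\chi(y)s']=0$. Since $\chi(y)$ is square integrable, $\mathbb E[\chi(y)\xi]=0$. By (2), $\mathbb E[\chi(y)y]=1$, so $\mathbb E[\chi(y)s]=1/a$. □

Choose gains $\gamma_1,\dots,\gamma_n>0$ and a number $q>1$ with

$$
\gamma_i>q\gamma_{i+1}\quad(i<n),\qquad \gamma_1\le\tfrac12\min_j\rho_j^2. \tag{4}
$$

The gains may be arbitrarily close to each other if $q$ is close to 1. If all sources are bounded by $L$, then $\operatorname{Re}m_j(z)>0$ for $|z|<\pi/(2L)$, so $\gamma_1\le L^{-2}$ suffices.

Let $\lfloor r\rfloor_q$ be the largest integer power of $q$ not exceeding $r>0$. For a threshold $\eta\ge0$, put $\beta_i^\eta(r)=\gamma_i\lfloor r\rfloor_q$ if $r\ge\eta$, and $\beta_i^\eta(r)=0$ otherwise. Channel $i$ computes $N_i$ and $\chi_i$ from its current output and uses

$$
h_i(u)=-u+\beta_i^{\eta}(N_i)\,N_i\,\chi_i(u). \tag{5}
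$$

The channel is *active* if $N_i\ge\eta$ and *idle* otherwise. Unlike the nonlinearities in [6], $h_i$ need not be monotone or be the score of a density.

The threshold is lowered when the update is small and the outputs are nearly white. Let $S_t=V_tV_t^*$, so that $S_t[\tau]=\mathbb E[y[0]y[-\tau]^{\mathrm T}]$. Let $D_t$ be the constant diagonal matrix of output variances. Starting from any $\eta_0>0$, set

$$
\delta_t=\|M_t\|+\|S_t-D_t\|,\qquad
\eta_{t+1}=\begin{cases}\eta_t/2&\text{if }\delta_t\le\eta_t^3,\\ \eta_t&\text{otherwise.}\end{cases} \tag{6}
$$

The algorithm consists of (1), (5) and (6), with $\eta=\eta_t$ at step $t$.

### 2.2. The cost function

Put $\Psi_i^\eta(N)=\int_0^N\beta_i^\eta(r)\,\mathrm dr$ and

$$
J^\eta(V)=-\int\ln|\det V(\omega)|+\sum_{i=1}^n\Big(\tfrac12\mathbb Ey_i[0]^2-\Psi_i^\eta(N_i)\Big). \tag{7}
$$

We say that $V$ has a *tie* if the maximum (3) is attained twice in some row. In each active row $i$, choose a maximizing position $(j_i,\tau_i)$ and set

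$$
a_i=v_{ij_i}[\tau_i],\qquad b_i=\operatorname{sign}(a_i)\,\beta_i^\eta(N_i)/\rho_{j_i}.
$$

The *selection filter* $B$ has the tap $b_i$ at this position in each active row, and zeros elsewhere. Because of the rounding, there are only countably many possible selection filters. For active rows,

$$
\frac{\gamma_i}{q}|a_i|\le\rho_{j_i}^2|b_i|\le\gamma_i|a_i|,\qquad c\eta\le|b_i|\le\tfrac12|a_i|. \tag{8}
$$

For complex matrices $B$ and $Z$, define

$$
\phi_B(Z)=-\ln|\det Z|+\tfrac12|Z|^2-\operatorname{Re}\operatorname{tr}(B^*Z),
$$

$$
M=I-ZZ^*+BZ^*,\qquad T_B(Z)=(I+\varepsilon M)Z. \tag{9}
$$

For filters, put $J_B(V)=\int\phi_{B(\omega)}(V(\omega))$.

**Lemma 2.** (a) *If $V_t$ has no tie and has selection filter $B_t$, then $M_t=I-V_tV_t^*+B_tV_t^*$ and $V_{t+1}(\omega)=T_{B_t(\omega)}(V_t(\omega))$.*

(b) *Let $B$ be a selection filter of $V$ at threshold $\eta$. For any filter $V'$ and any $\eta'\le\eta$,*

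$$
\Psi_i^{\eta'}(N_i(V'))\ge\Psi_i^\eta(N_i(V))+\langle B_{i\cdot},V'_{i\cdot}-V_{i\cdot}\rangle. \tag{10}
$$

*Hence $J^{\eta'}(V')-J^\eta(V)\le J_B(V')-J_B(V)$ for invertible $V,V'$.*

**Proof.** By Lemma 1, $\mathbb E[h(y[0])s[-\tau]^{\mathrm T}]=B_t[\tau]-V_t[\tau]$. Substitution in (1) gives (a).

For (b), we have $\Psi_i^{\eta'}\ge\Psi_i^\eta$. The function $\Psi_i^\eta$ is convex, with subgradient $\beta_i^\eta\ge0$. For an active row, $N_i(V')\ge\operatorname{sign}(a_i)v'_{ij_i}[\tau_i]/\rho_{j_i}$, with equality at $V'=V$. These facts give (10). □

Thus the frequencies interact only through changes of the selection filter.

### 2.3. Equilibrium points at a single frequency

The gradient of $\phi_B$ is $Z-Z^{-*}-B=-MZ^{-*}$. Its second derivative in the direction $X$ is

$$
Q(X)=\operatorname{Re}\operatorname{tr}\big[(Z^{-1}X)^2\big]+|X|^2. \tag{11}
$$

**Lemma 3.** *Let $Z$ be a critical point of $\phi_B$, and put $G=Z^*Z$. Then*

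$$
B=Z(I-G^{-1}),\qquad B^*B=G+G^{-1}-2I. \tag{12}
$$

*If $Z$ has a singular value below 1, then $Q$ takes a negative value. Otherwise $Z$ is a global minimum, and $G=g(B^*B)$, where $g$ is the inverse of $x+x^{-1}-2$ on $[1,\infty)$. If $B$ is invertible, the minimum is unique and $Q$ is positive definite there.*

**Proof.** Eq. (12) follows from $B=Z-Z^{-*}$. If $u,v$ are left and right singular vectors for the singular value $\sigma$, then $Q(\mathrm iuv^*)=1-\sigma^{-2}$. This is negative for $\sigma<1$.

Suppose all $\sigma_k\ge1$. Then $B$ has the same singular vectors as $Z$, with singular values $r_k=\sigma_k-1/\sigma_k$. By von Neumann's trace inequality, a matrix $Z'$ with similarly ordered singular values $\sigma'_k$ satisfies

$$
\phi_B(Z')\ge\sum_k\big(-\ln\sigma_k'+\tfrac12\sigma_k'^2-r_k\sigma_k'\big).
$$

The right side is least at $\sigma'_k=\sigma_k$, where it equals $\phi_B(Z)$. The formula for $G$ follows from (12).

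If $B$ is invertible, then all $\sigma_k>1$ and (12) determines $Z$. Also $Q(X)\ge|X|^2-|Z^{-1}X|^2>0$ for $X\ne0$. □

### 2.4. Impossibility of divergence

Fix $K\ge1$. We consider initial filters with

$$
|V_0(\omega)|\le K,\qquad |V_0(\omega)^{-1}|\le K\qquad\text{for all }\omega. \tag{13}
$$

Put $K_1^2=8(n+n\ln K+K^2/2)$ and $R=4n(K_1+1)$. Let $\mathcal K$ be the compact set of complex matrices with $|Z|\le R$ and $|Z^{-1}|\le R$. Volumes are taken in $\mathbb C^{n\times n}=\mathbb R^{2n^2}$.

**Lemma 4.** *There is $\varepsilon_0(K,n)>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $|B|\le K_1$:*

(a) *$T_B$ maps $\mathcal K$ into itself;*

(b) *$\frac\varepsilon2|M|^2\le\phi_B(Z)-\phi_B(T_BZ)\le2\varepsilon|M|^2$ on $\mathcal K$;*

(c) *on $\{|Z|\le R\}$ the derivative of $T_B$ is within $1/2$ of the identity in operator norm, so taking preimages in $\mathcal K$ multiplies volume by at most $4^{n^2}$.*

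**Proof.** Let $r=|Z|$ and $r'=|Z^{-1}|$. Uniformly on $\mathcal K$, up to $O(\varepsilon^2)$, one step changes $r^2$ and $r'^2$ respectively by

$$
2\varepsilon\operatorname{Re}\operatorname{tr}(Z^*MZ)\le2\varepsilon\,(r^2-r^4/n+K_1r^3),
$$

$$
-2\varepsilon\operatorname{Re}\operatorname{tr}(Z^{-1}MZ^{-*})\le-2\varepsilon\,(r'^2-n-K_1r').
$$

Each right side is at most $-2\varepsilon$ when the corresponding norm is at least $R/2$. A norm below $R/2$ cannot reach $R$ in one small step. This proves (a).

Taylor's formula gives $\phi_B(T_BZ)=\phi_B(Z)-\varepsilon|M|^2+O(\varepsilon^2|M|^2)$, hence (b). Finally, $T_BZ-Z$ is $\varepsilon$ times a polynomial with bounded coefficients. This gives the derivative bound, and so $|T_BZ-T_BZ'|\ge\frac12|Z-Z'|$, which proves (c). □

Call a run of the algorithm *regular* if (13) holds, $0<\varepsilon<\varepsilon_0$, and no $V_t$ has a tie.

**Lemma 5.** *In a regular run, $V_t(\omega)\in\mathcal K$ and $|B_t(\omega)|\le K_1$ for all $t,\omega$. Moreover $\sum_t\|M_t\|^2<\infty$, and*

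$$
J_{B_t}(V_{t+1})\le J_{B_t}(V_t)-\tfrac\varepsilon2\|M_t\|^2, \tag{14}
$$

$$
\|B_{t+1}-B_t\|\le C(\|M_t\|+\|M_{t+1}\|). \tag{15}
$$

**Proof.** By (3) and (4), $\sum_i\Psi_i^\eta(N_i)\le\frac14\|V\|^2$. Since $-\ln\sigma+\sigma^2/8\ge-1$, we get $J^\eta(V)\ge\frac18\|V\|^2-n$. Also $J^{\eta_0}(V_0)\le n\ln K+K^2/2$.

Suppose $V_t$ takes values in $\mathcal K$ and $J^{\eta_t}(V_t)\le J^{\eta_0}(V_0)$. Then $|B_t(\omega)|=\|B_t\|\le\|V_t\|\le K_1$, so Lemma 4 applies at every frequency. It gives (14) and keeps $V_{t+1}$ in $\mathcal K$. By Lemma 2, the cost falls by at least $\frac\varepsilon2\|M_t\|^2$. Induction proves the bounds and the summability.

Eq. (15) follows from $B_t=V_t-V_t^{-*}+M_tV_t^{-*}$ and $\|V_{t+1}-V_t\|\le C\|M_t\|$. □

The next lemma describes a single frequency once the selection is fixed. It is proved in the Appendix.

**Lemma 6.** *Fix $0<\varepsilon<\varepsilon_0$ and a matrix $B$ with $|B|\le K_1$. For almost every $Z\in\mathcal K$, the iterates $T_B^tZ$ converge to a global minimum of $\phi_B$. If $B$ is invertible, with minimum $Z_B$, there are $C,c>0$ such that*

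$$
\operatorname{vol}\{Z\in\mathcal K:|T_B^tZ-Z_B|>Ce^{-ct}\}\le Ce^{-ct}\qquad\text{for all }t.
$$

## 3. Investigation of the $n$-channel case and global convergence analysis

### 3.1. Determination of the local minima

**Lemma 7.** *Let $B$ be a selection filter. Let $V$ be a square summable filter such that $V(\omega)$ minimizes $\phi_{B(\omega)}$ for almost every $\omega$. Suppose the taps $a_i=v_{ij_i}[\tau_i]$ satisfy the first pair of inequalities in (8). Then the active rows select different sources, each active row of $V$ has a single non-zero tap, and $VV^*$ is a constant diagonal matrix.*

**Proof.** Each row of $B$ has at most one non-zero tap, so $B^*B$ is constant and diagonal. By Lemma 3, $V^*V=\operatorname{diag}(g_1,\dots,g_n)$ is constant, with $g_j>1$ for every selected source $j$.

By (12), column $j$ of $B$ is $1-1/g_j$ times column $j$ of $V$. Hence every row $i$ that selects $j$ satisfies

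$$
\rho_j^2(1-1/g_j)=\rho_j^2\,b_i/a_i\in[\gamma_i/q,\ \gamma_i].
$$

These intervals are disjoint by (4), so only one row selects $j$. Column $j$ of $V$ therefore has the single non-zero tap $a_i$. The columns of $V(\omega)$ are orthogonal, so the rest of row $i$ vanishes.

Finally, $VV^*=I+BV^*$. The matrix $BV^*$ is diagonal, with entries $a_ib_i$ in active rows and 0 in idle rows. □

**Theorem 8 (Absence of spurious minima).** *Under Assumption S and (4), every local minimum of $J^0$ on the invertible filters, in the $\ell^1$ topology, is separating.*

**Proof.** Let $V$ be a local minimum and $B$ any selection filter of $V$. All rows are active, since $\eta=0$. By Lemma 2(b), $V$ is a local minimum of $J_B$. Its first variation vanishes, so $V-V^{-*}=B$.

Take a unit vector $u$ and a smooth real function $\psi$ supported in $(0,\pi)$. Put $X(\omega)=\mathrm i\psi(\omega)uu^*V(\omega)$ on $[0,\pi]$ and $X(-\omega)=\overline{X(\omega)}$. This is a real, absolutely summable filter. By (11), the second variation along $X$ is

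$$
2\int\psi^2\,(u^*VV^*u-1).
$$

It is non-negative for all $\psi$ and $u$, so all singular values of $V(\omega)$ are at least 1. Lemmas 3 and 7 complete the proof. □

### 3.2. Finiteness of the number of switches

We must exclude a row that keeps changing its selection while its largest tap tends to zero. Rule (6) serves this purpose.

**Lemma 9.** *At every step $t$ of a regular run:*

(a) *each active row has $|a_i|\ge1/R-\delta_t/|b_i|$;*

(b) *$J_{B_t}(V_t)\le J_{B_t}(V')+C\delta_t$ for every filter $V'$ with values in $\mathcal K$.*

**Proof.** Drop the index $t$. By Lemma 2,

$$
BV^*=(D-I)+M+(S-D). \tag{16}
$$

The taps in row $i$ of $BV^*$ are $b_i$ times the taps in column $j_i$ of $V$. The diagonal tap at lag zero is $b_ia_i$. By (16), the other taps of that column have total norm at most $\delta/|b_i|$. The whole column has norm at least $1/R$, because $|V(\omega)^{-1}|\le R$. This proves (a).

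Eq. (16) also gives $D_{ii}\ge1-\delta$, since $a_ib_i\ge0$. Put

$$
d(\omega)=\delta+|M(\omega)|+|S(\omega)-D|,\qquad\text{so that}\quad\int d\le2\delta.
$$

All eigenvalues of $S(\omega)$ are at least $1-d(\omega)$. Fix $\omega$, and form $Z$ from $V(\omega)$ by raising every singular value below 1 to 1. Then $|Z-V(\omega)|\le\sqrt n\,d(\omega)$.

Put $\tilde B=Z-Z^{-*}$. From $B=V-V^{-*}+MV^{-*}$ we get $|\tilde B-B(\omega)|\le Cd(\omega)$. By Lemma 3, $Z$ minimizes $\phi_{\tilde B}$. Hence, at this frequency,

$$
\phi_B(V)\le\phi_{\tilde B}(Z)+Cd\le\phi_{\tilde B}(V')+Cd\le\phi_B(V')+C'd.
$$

Integration gives (b). □

**Lemma 10.** *In a regular run, $B_t$ is eventually constant.*

**Proof.** Two different possible values of row $i$ of a selection filter differ in norm by at least $1-1/q$ times the larger of their norms. By Lemma 5, $\|B_{t+1}-B_t\|\to0$. Hence each row either is eventually a non-zero constant or tends to zero. Let $F$ be the set of rows of the second kind, and let $B^\circ=\lim B_t$.

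If $\eta_t$ is eventually constant, the lower bound $|b_i|\ge c\eta_t$ makes the rows in $F$ eventually zero, and we are done.

Suppose instead that the threshold is halved infinitely often. For $i\in F$, row $i$ has $N_i<\eta_t$ when idle and $N_i\le C|b_i|$ when active. Thus $N_i(V_t)\to0$. Define

$$
L_t=J_{B^\circ}(V_t)-\sum_{i\in F}\Psi_i^{\eta_t}(N_i(V_t)).
$$

The sum tends to zero. For large $t$, the filters $B_t$ and $B^\circ$ differ only in the rows of $F$. So (10) and (14) give

$$
L_{t+1}\le L_t-\tfrac\varepsilon2\|M_t\|^2. \tag{17}
$$

Let $t$ be a late step at which the threshold is halved, so that $\delta_t\le\eta_t^3$. By Lemma 9(a), every active row has $|a_i|\ge1/R-C\eta_t^2$. Hence the rows in $F$ are idle at this step. Therefore $B_t=B^\circ$ and $L_t=J_{B^\circ}(V_t)$.

Apply Lemma 9(b) with $V'=V_r$ and let $r\to\infty$. This gives $L_t-\lim_rL_r\le C\eta_t^3$. By (17),

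$$
\sum_{r\ge t}\|M_r\|^2\le C\eta_t^3.
$$

By (15), $\|B_{r+1}-B_r\|\le C\eta_t^{3/2}$ for all $r\ge t$.

Up to the next halving, the threshold equals $\eta_t/2$. Activating an idle row would then change $B_r$ by at least $c\eta_t/2$, which is impossible when $\eta_t$ is small. So the rows in $F$ stay idle from every late halving to the next. □

### 3.3. Global convergence analysis

A *randomized initial filter* is a random filter $W_0$ whose taps are independent, each with a bounded density. For example, take any invertible filter and add independent perturbations, uniform on $[-\alpha2^{-|\tau|},\alpha2^{-|\tau|}]$, to the taps at each lag $\tau$. For every sufficiently small $\alpha>0$, condition (13) then holds with a fixed $K$.

**Lemma 11.** *From a randomized initial filter, with probability one no $V_t$ has a tie.*

**Proof.** Suppose the first tie occurs at step $t$. Then $V_t=T_{B_{t-1}}\cdots T_{B_0}(W_0A)$ for one of countably many sequences of selection filters. Moreover

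$$
P(W_0):=v_{ij}[\tau]/\rho_j\pm v_{il}[\sigma]/\rho_l=0
$$

for the taps of $V_t$ at two different positions in some row. Fix the sequence, the positions and the sign. It suffices to show that $P(W_0)\neq0$ almost surely.

The function $P$ is a continuous polynomial on the $\ell^1$ space of filters. Each $T_B$ fixes the origin and has linear part $(1+\varepsilon)I$, and $W\mapsto WA$ is onto. So $P$ has a non-zero linear part.

By continuity, the homogeneous part of $P$ of highest degree is non-zero on the filters supported in some finite window. Whatever the taps outside this window are, $P$ is then a non-zero polynomial of the taps inside it. Those taps have a joint density and are independent of the rest, so $P(W_0)\ne0$ almost surely. □

**Theorem 12 (Global convergence).** *Let $n\ge1$, let $A$ be an invertible filter, and assume S and (4). Run the algorithm (1), (5), (6) with $\eta_0>0$ and $0<\varepsilon<\varepsilon_0(K,n)$, from a randomized initial filter that satisfies (13) almost surely.*

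*With probability one there are a separating filter $V_\infty$ and constants $C,c>0$, depending on the run, such that*

$$
\|V_t-V_\infty\|\le Ce^{-ct}\qquad\text{for all }t.
$$

*Equivalently, there are a permutation $j_1,\dots,j_n$, delays $\tau_i$ and constants $a_i\ne0$ such that the outputs at step $t$ satisfy*

$$
\sum_{i=1}^n\mathbb E\big(y_i[0]-a_is_{j_i}[-\tau_i]\big)^2\le C^2e^{-2ct}.
$$

**Proof.** *Step 1: prescribed selections.* Call a sequence of selection filters a *schedule* if it is eventually constant and all its terms have norm at most $K_1$. There are countably many schedules.

Fix a schedule, with final value $B$. Let $Z_t$ be the filters obtained from $V_0$ by applying its maps $T_{B_t}$, whether or not the algorithm would choose them.

We can write $B(\omega)=U(\omega)\bar B$, with $U(\omega)$ diagonal unitary and $\bar B$ constant. Also $T_{U\bar B}(UZ)=UT_{\bar B}(Z)$ and $\phi_{U\bar B}(UZ)=\phi_{\bar B}(Z)$. Thus Lemma 6 holds at all frequencies with the same constants. By Lemma 4(c), its exceptional sets keep their volume bounds, up to a constant, when pulled back through the finitely many initial maps.

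The map $(W_0[0],W_0[1])\mapsto W_0[0]+W_0[1]e^{-\mathrm i\omega}$ has Jacobian $|\sin\omega|^{n^2}$. Hence, when $\sin\omega\ne0$, the random matrix $V_0(\omega)$ has a density bounded by $C|\sin\omega|^{-n^2}$. By Lemma 6 and Fubini's theorem, almost surely $Z_t(\omega)$ converges to a minimum of $\phi_{B(\omega)}$ for almost every $\omega$. The limit $Z_\infty$ is also a limit in $\|\cdot\|$, by bounded convergence.

If $B$ is invertible, the mean of $\|Z_t-Z_\infty\|^2$ over $W_0$ is at most

$$
Ce^{-2ct}+C\int\min\{1,\,e^{-ct}|\sin\omega|^{-n^2}\}\le C'e^{-c't}.
$$

Here we used $\min\{1,x\}\le x^{1/(2n^2)}$. So $\sum_te^{c't/2}\|Z_t-Z_\infty\|^2$ has finite mean, and the convergence is almost surely exponential.

With probability one, these conclusions hold for all schedules at once and the run is regular (Lemma 11). We work on this event.

*Step 2: the actual run.* By Lemmas 5 and 10, the run follows a schedule. So $V_t$ converges in $\|\cdot\|$ to a square summable filter $V_\infty$ that minimizes $\phi_{B(\omega)}$ almost everywhere. The first pair of inequalities in (8) passes to the limit, and Lemma 7 applies.

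In particular, $V_\infty V_\infty^*$ is constant and diagonal. Since the $V_t$ are uniformly bounded, $\|S_t-D_t\|\to0$. With Lemma 5 this gives $\delta_t\to0$, and rule (6) forces $\eta_t\to0$.

On the other hand, $V_\infty$ takes values in $\mathcal K$, so none of its rows is zero. By (3), each $N_i(V_t)$ has a positive limit. All channels are therefore eventually active.

By Lemma 7, $V_\infty$ is separating and $B$ is invertible. Step 1 gives the exponential rate. The statement about the outputs follows because the source samples are orthonormal. □

**Corollary 13 (Identification in finitely many steps).** *In the setting of Theorem 12, with probability one and for all sufficiently large $t$, the $n$ sequences $\tau\mapsto\mathbb E[\chi_i(y_i[0])\,x[\tau]]$ are exactly the $n$ columns of $A$, up to order, scale and delay.*

**Proof.** By Lemma 1, the $i$th sequence is column $j_i$ of $A[\tau+\tau_i]$, divided by the selected tap. The indices $j_i$ eventually form a permutation. □

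## 4. Demonstration by examples

### 4.1. Sub-Gaussian and super-Gaussian sources

For uniform sources, $m_j(z)=\sinh(\sqrt3z)/(\sqrt3z)$ and $\rho_j=\pi/\sqrt3$. Away from ties, the nonlinear term is a sinusoid:

$$
\chi(u)=\frac{\sin(u/N)}{\mathbb E[y\sin(y/N)]}.
$$

Its frequency $1/N$ is the first zero of the characteristic function of the output.

Next let a source equal $\pm p^{-1/2}$ with probability $p/2$ each, and 0 otherwise, where $0<p<1/2$. Its moment generating function $1-p+p\cosh(z/\sqrt p)$ vanishes at

$$
z=\sqrt p\,\Big(\operatorname{arccosh}\frac{1-p}{p}+\mathrm i\pi\Big).
$$

Its fourth moment is $1/p$. For $p<1/3$, two such sources lie in the region where the cubic nonlinearity fails [6]. For $p=1/3$, the third and fourth cumulants both vanish. Theorem 12 covers any invertible convolutive mixture of these sources with each other and with uniform sources.

### 4.2. Equal gains bring back a spurious minimum

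Take $n=2$, identically distributed sources with $\rho_j=\rho$, and equal gains. Write $\Psi=\Psi_1^0=\Psi_2^0$. Let $\sigma>0$ minimize

$$
-\ln\sigma+\tfrac12\sigma^2-2\Psi\big(\sigma/(\sqrt2\rho)\big).
$$

The derivative jumps downwards at each kink, so the minimum is not at a kink. The stationarity equation then gives $\sigma>1$. Consider the constant filter

$$
V=\frac1{\sqrt2}\begin{bmatrix}\sigma&1\\ \sigma&-1\end{bmatrix}.
$$

Both rows select the first source, and the selection filter $B$ is constant near $V$. Moreover $V-V^{-*}=B$, and the singular values of $V$ are $\sigma$ and 1. By Lemma 3, $V$ is a local minimum of $J^0$. It has the same form as group B in [6]. The first condition in (4) is what removes it.

### 4.3. Convergence need not be uniform in frequency

Take $n=1$, and let $a>0$ minimize $-\ln a+a^2/2-\Psi_1^0(a/\rho_1)$. As above, $a$ is not at a kink. For small $\eta_0$, the selection filter is therefore constant on a $\|\cdot\|$-neighbourhood of the constant filter $a$.

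Start from a sufficiently small random perturbation of

$$
V_0(\omega)=a\,\frac{r-e^{-\mathrm i\omega}}{1-re^{-\mathrm i\omega}},
$$

with $r<1$ close to 1. Outside a short interval around $\omega=0$, every frequency starts close to the attracting fixed point $a$. So $\|V_t-a\|$ remains small, the selection never changes, and $V_\infty=a$.

However, $V_0(0)<0$, and each small step multiplies $V_t(0)$ by a positive number. Hence $V_t(0)<0$ for all $t$. The mean square norm in Theorem 12 cannot be replaced by the uniform norm or by the $\ell^1$ norm.

## 5. Conclusions

For sources satisfying Assumption S, a nonlinearity matched to one complex zero of each output's moment generating function gives a cost function without spurious minima. With small distinct gains, a small learning rate, the threshold rule and a randomized start, the averaged natural gradient algorithm separates and deconvolves any number of sources with probability one. The proof shows that the channels change their selections only finitely often, after which the frequencies evolve independently.

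The result does not cover sampled expectations, truncated filters or sensor noise. The zero is likely to be expensive to estimate when an output is close to Gaussian, and we give no bound on the sample size or on the time of the last switch. We also leave open whether the threshold can be omitted, and whether the fixed cubic nonlinearity of [6] converges globally on convolutive mixtures of sub-Gaussian sources.

## Appendix. Escape from the saddle points

We prove Lemma 6. Write $T=T_B$ and $\phi=\phi_B$.

*Orbits have uniformly bounded length.* The Łojasiewicz inequality (see [1]) states that near a critical point $Z_0$ of a real analytic function, $|\phi-\phi(Z_0)|^\theta\le C|\nabla\phi|$ for some $\theta\in[1/2,1)$. By compactness, $\phi$ has finitely many critical values on $\mathcal K$. Let $d(u)$ be the distance from $u$ to the nearest of them. Then $d(\phi)^\theta\le C|M|$ throughout $\mathcal K$, for one such $\theta$.

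Suppose a step lowers $\phi$ from $u$ to $u'$. By Lemma 4(b), for $w\in[u',u]$,

$$
d(w)^\theta\le\big(d(u)+2\varepsilon|M|^2\big)^\theta\le C|M|.
$$

Since $u-u'\ge\frac\varepsilon2|M|^2$, it follows that $\int_{u'}^ud(w)^{-\theta}\,\mathrm dw\ge c|M|$. The function $d^{-\theta}$ is locally integrable. Summing over the steps bounds the lengths of all orbits in $\mathcal K$ by one constant. In particular, every orbit converges to a critical point.

*Few points stay near a saddle.* Let $Z_0\in\mathcal K$ be a critical point that is not a global minimum. The derivative of $T$ at $Z_0$ is $I-\varepsilon\mathcal G\mathcal H$, where $\mathcal H$ is the Hessian and $\mathcal GX=XZ_0^*Z_0$. It is self-adjoint for the inner product defined by $\mathcal G^{-1}$, whose norm we use in this part.

By Lemmas 3 and 4(c), its eigenvalues are positive and at least one exceeds 1. For some $\kappa>0$, split $X=X_+ + X_-$ according to the eigenvalues that are at least $1+4\kappa$ and those that are at most 1. Choose a ball about $Z_0$ on which the derivative differs from its value at $Z_0$ by at most $\kappa$.

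Suppose two points of the ball have difference $X$ with $|X_+|\ge|X_-|$. The difference $X'$ of their images then satisfies

$$
|X'_+|\ge(1+2\kappa)|X_+|\ge|X'_-|.
$$

Consider the set of points that stay in the ball for $s$ steps. Each of its slices parallel to the expanding subspace has diameter at most $C(1+2\kappa)^{-s}$. By Fubini's theorem, its volume is at most $Ce^{-cs}$.

*Few orbits avoid the minima.* Let $\mathcal U$ be an open neighbourhood of the global minima. Choose finitely many of the above balls so that the concentric open balls of half the radius cover the critical points in $\mathcal K\setminus\mathcal U$. Outside these half balls and $\mathcal U$, we have $|M|\ge c$.

Take an orbit that avoids $\mathcal U$ up to time $t$, and cut it into pieces. A piece that starts in a half ball lasts until the orbit leaves the full ball. Any other piece is a single step. Every piece but the last travels a distance at least $c$, so the number of pieces is bounded by a constant $k$.

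Let the cutting times be $0=t_0<t_1<\dots<t_l=t$, and fix $\Lambda\ge1$. Take the last $i$ with $t_{i+1}\ge(1+\Lambda)t_i$. This piece starts at $r=t_i$, and its duration $s$ satisfies

$$
s\ge\Lambda r,\qquad s\ge\tfrac12(1+\Lambda)^{-k}t.
$$

For large $t$ it is a stay in one of the balls. By Lemma 4(c), the initial points with given $r$ and $s$ have volume at most $C4^{n^2r}e^{-cs}$. For large $\Lambda$, this is at most $Ce^{-cs/2}$. Summing over $r,s\le t$ gives

$$
\operatorname{vol}\{Z\in\mathcal K:T^rZ\notin\mathcal U\text{ for all }r\le t\}\le Ce^{-c't}. \tag{A.1}
$$

First take $\mathcal U=\{\phi<u\}$, where $u$ lies above the minimum and below all other critical values on $\mathcal K$. By (A.1), almost every orbit enters $\mathcal U$, and it then converges to a global minimum.

If $B$ is invertible, Lemmas 3 and 4(c) show that $T$ is a contraction on a neighbourhood of $Z_B$, in a suitable norm. Take this neighbourhood as $\mathcal U$ and apply (A.1) at time $\lfloor t/2\rfloor$. This gives the second assertion. □
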